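# Ambient Gaussian Landmarks and the Nyström Threshold in Every Fixed Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cross-kernel Nyström approximation of $k(x,y)=(1+x^\top y)^d$, with $d$ fixed, from $m$ independent standard Gaussian landmarks in $\mathbb R^n$. Let $N=\binom{n+d}{d}$. We give an explicit formula for the approximant with error $n^{-1/2}(\log n)^{O(1)}$, valid with high probability simultaneously for all $1\le m\le N$. It holds uniformly on the unit circle, and on every bounded deterministic query set with an $n^{-d-1}$-net of polynomial size. If $m/N\to\alpha<1$, the limit is $\alpha[(x^\top y)^d+d(x^\top y)^{d-1}]$, so the known limit $\alpha k$ for $d=1$ does not persist in higher degree. The lower degrees are recovered from the top down, in the windows $N-m\asymp n^{d-j}$, $1\le j\le d/2$. On these query sets, the error tends to zero in probability if and only if $N-m=o(n^{\lceil d/2\rceil})$. The main tool is a relative-error estimate that holds whenever $m$ and $N-m$ both exceed a fixed power of $\log n$. Growing degrees and the Gaussian kernel are not treated.

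## 1 The higher-degree question and the scope of the result

Let $z_1,z_2,\dots$ be independent standard Gaussian points of $\mathbb R^n$. For a kernel $k$ and $Z=(z_1,\dots,z_m)$, the cross-kernel approximation is

$$\tilde k_m(x,y)=K(x,Z)K(Z,Z)^{-1}K(Z,y),\tag{1}$$

where $K$ denotes the corresponding array of values of $k$. Király [1] proposed a tail bound for its error when $k(x,y)=(1+x^\top y)^d$, the queries lie on an algebraic manifold, and $m$ need only grow like $\log n$. Ferudun [2] disproved that bound using $d=1$ and the unit circle $\mathcal C_n$ in the first two coordinates. The same paper shows that, for $d=1$, the approximant tends to $\alpha k$ uniformly on $\mathcal C_n$ when $m/n\to\alpha$ [2, Theorem 6]. It leaves the higher degrees untreated.

We determine the behaviour of (1) in every fixed degree $d\ge1$ and for every landmark count up to the feature dimension. We allow any kernel

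$$k(x,y)=\sum_{\ell=0}^d a_\ell(x^\top y)^\ell,\qquad a_0,\dots,a_d>0\text{ fixed}.\tag{2}$$

Put $N=\binom{n+d}{d}$, $r=N-m$, and

$$b_\ell=\frac{\ell!\,a_\ell}{d!\,a_d},\qquad J_\ell=\Big\lfloor\frac{d-\ell}{2}\Big\rfloor,\qquad \nu_\ell=\frac{(n/2)^{J_\ell}}{J_\ell!},\qquad \theta_\ell=\frac{b_\ell m}{b_\ell m+\nu_\ell r}.\tag{3}$$

Our main result, Theorem 7, shows that with high probability

$$\tilde k_m(x,y)=\sum_{\ell=0}^d\theta_\ell\,a_\ell(x^\top y)^\ell+O\Big(\frac{(\log n)^{2d+3}}{\sqrt n}\Big)\qquad\text{for all }1\le m\le N.\tag{4}$$

This holds uniformly on $\mathcal C_n$ and on the other bounded deterministic query sets defined in Section 4. For $k=1+x^\top y$, both weights equal $m/N$, and (4) is the limit of [2] with a rate. For $d\ge2$, the factors $\nu_\ell$ create $\lfloor d/2\rfloor$ further transitions, all inside the regime $m/N\to1$. The source of these transitions is that $1-|z|^2/n$ is small at the landmarks but close to one at the queries.

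Approximations of a random residual projection by a ridge resolvent are known under other hypotheses. Dereziński, Liang, Liao and Mahoney [4] prove one in expectation, for features satisfying the Hanson–Wright inequality and sample sizes below the stable rank. Cheng and Montanari [5] obtain multiplicative approximations under independence or convex concentration of the feature coordinates. The local laws of Fan, Ma, Paquette and Wang [6] and of Ma and Misiakiewicz [7] assume that quadratic forms concentrate at the Hanson–Wright scale, and concern spectral parameters away from zero. These concentration hypotheses fail here for $d\ge2$: the squared norm of the whitened feature vector fluctuates at scale $N/\sqrt n$ rather than $\sqrt N$. Moreover, for even $d$ the last transition occurs at $N-m\asymp\sqrt N$, at the hard edge.

Degree-by-degree transitions are also known for kernel regression on high-dimensional spheres [8, 9, 10]. There the test points are distributed like the samples, and low degrees are learned first. The order in (4) is the reverse.

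The device of exchanging regularization for samples, one at a time along a martingale, is taken from [5]. The additional step here is to follow the pointwise square of the evolving kernel and to show that it almost annihilates mean-zero functions. This takes the place of the Hanson–Wright inequality. The preliminary lemmas adapt known arguments: variance bounds for random tensors [11, 12], the harmonic decomposition of tensor covariances [13], and the standard spectral bound for Nyström residuals [14]. This manuscript was prepared by an AI system and has not been refereed.

## 2 Residual kernels and radial blocks

Multiplying $k$ by a positive constant multiplies $\tilde k_m$ by the same constant. Up to and including Lemma 6, we therefore assume $d!\,a_d=1$, so that $b_\ell=\ell!\,a_\ell$.

Write $\Lambda=\log n$, and assume throughout that $n$ is large. Constants $C,c>0$ depend only on $d,a_0,\dots,a_d$, and in Section 4 on a parameter $L$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-c\Lambda^2}$. This property survives a union bound over polynomially many events.

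Let $\gamma$ be the standard Gaussian measure, and let $\mathcal P_q\subset L^2(\gamma)$ be the space of polynomials of degree at most $q$. Unlabelled inner products are those of $L^2(\gamma)$. We identify an operator $A$ on $\mathcal P_q$ with its polynomial kernel, so that $Af(x)=\int A(x,y)f(y)\,d\gamma(y)$. Its operator and trace norms are $\|A\|$ and $\|A\|_*$. For operators on $\mathcal P_d$, put

$$(\operatorname{dg}A)(x)=A(x,x),\qquad (A\circ B)(x,y)=A(x,y)B(x,y).$$

Then $\int\operatorname{dg}A\,d\gamma=\operatorname{tr}A$, and $A\circ B$ acts on $\mathcal P_{2d}$. The operator $u\otimes u$ has kernel $u(x)u(y)$.

Let $\Sigma$ be the operator with kernel $k$. It is positive definite on $\mathcal P_d$, and $k$ is the reproducing kernel for the norm $\|f\|_k^2=\langle f,\Sigma^{-1}f\rangle$. Set

$$V_j=\{f\in\mathcal P_d:f(z_1)=\dots=f(z_j)=0\},\qquad R_j=k-\tilde k_j,\qquad R_0=\Sigma.$$

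A nonzero polynomial is almost surely nonzero at a Gaussian point. Hence $\dim V_j=N-j$ and the inverse in (1) exists, almost surely, for $j\le N$. By the projection interpretation of (1), $R_j$ is the reproducing kernel of $(V_j,\|\cdot\|_k)$. As an operator, it vanishes on $V_j^\perp$, and on $V_j$ it inverts the compression of $\Sigma^{-1}$. In particular, $R_j\succeq R_{j+1}\succeq0$.

We use three standard inequalities.

*Hypercontractivity* [15, Theorem 5.10]. If $f\in\mathcal P_q$ and $p\ge2$, then $\|f\|_p\le(p-1)^{q/2}\|f\|_2$. Taking $p=4$ and $p=\Lambda^2/e$ gives, for $f,g\in\mathcal P_{2d}$,

$$\|fg\|_2\le C\|f\|_2\|g\|_2,\qquad \gamma\{|f|>\Lambda^{2d}\|f\|_2\}\le e^{-c\Lambda^2}.\tag{5}$$

*Matrix Chernoff* [16, Theorem 1.1]. Suppose independent positive semidefinite $p\times p$ matrices have norms at most $u$, and their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-pe^{-1/(8u)}$.

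*Matrix Azuma* [16, Theorem 7.1, applied to the self-adjoint dilation]. If $p\times q$ martingale differences satisfy $\|\xi_i\|\le u_i$ for deterministic $u_i$, then

$$\mathbb P\Big\{\Big\|\sum\xi_i\Big\|>s\Big(\sum u_i^2\Big)^{1/2}\Big\}\le(p+q)e^{-s^2/8}.$$

We always take $s=\Lambda$. The dimensions and the number of steps will be polynomial in $n$, so the bound holds w.o.p. for all partial sums at once.

For $a\in\mathcal P_{2d}$, define $M_a$ on $\mathcal P_d$ by $\langle f,M_ag\rangle=\int afg\,d\gamma$.

**Lemma 1.** *For symmetric operators $A,B$ on $\mathcal P_d$ and $a\in\mathcal P_{2d}$,*

$$\|\operatorname{dg}A\|_2\le C\|A\|_*,\qquad \|A\circ B\|\le C\|A\|_*\|B\|,\qquad \|M_a\|\le C\|a\|_2.\tag{6}$$

*If $\int a\,d\gamma=0$, then*

$$\operatorname{tr}M_a^2\le C\frac Nn\|a\|_2^2.\tag{7}$$

*Proof.* By the spectral theorem, it suffices to prove the first two bounds for $A=u\otimes u$. Then $\operatorname{dg}A=u^2$ and $\langle f,(A\circ B)g\rangle=\langle uf,B(ug)\rangle$, where $B$ is extended by zero to $\mathcal P_d^\perp$. All of (6) now follows from (5).

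Let $(H_\alpha)$ be the orthonormal Hermite basis, and write $a=\sum_{\sigma\ne0}\hat a_\sigma H_\sigma$. The entries of $M_a$ are $\sum_\sigma\hat a_\sigma\int H_\sigma H_\alpha H_\beta\,d\gamma$, for $|\alpha|,|\beta|\le d$. These integrals are bounded by a constant. They vanish unless $\sigma\le\alpha+\beta$ coordinatewise and $\alpha=\beta$ off the support of $\sigma$.

Thus each pair $(\alpha,\beta)$ involves $O(1)$ indices $\sigma$. Conversely, fix $\sigma\ne0$. At least one of $\alpha,\beta$ is nonzero on its support, so their common part off the support has degree at most $d-1$. Hence $\sigma$ occurs for $O(n^{d-1})$ pairs. Cauchy–Schwarz in each entry gives (7). $\square$

We next describe $\Sigma$. The Fischer inner product makes the monomials orthogonal, with $\|x^\alpha\|_F^2=\alpha!$. Its reproducing kernel on forms of degree $\ell$ is $(x^\top y)^\ell/\ell!$, and $e^{-\Delta/2}$ maps monomials to Hermite polynomials. Therefore, if $f$ has homogeneous parts $f_\ell$,

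$$\|f\|_k^2=\sum_\ell b_\ell^{-1}\|f_\ell\|_F^2,\qquad \|f\|_2=\|e^{\Delta/2}f\|_F.$$

Choose a Fischer-orthonormal basis of the harmonic forms of each degree $\ell\le d$. For a basis element $\varphi$ of degree $\ell$, put

$$\varphi_i=\frac{|x|^{2i}\varphi}{\sqrt{\omega_i}},\qquad \omega_i=\prod_{s=1}^i2s(n+2\ell+2s-2),\qquad 0\le i\le J=J_\ell.$$

Multiplication by $|x|^2$ is the Fischer adjoint of $\Delta$, and $\Delta\varphi_i=\sqrt{\omega_i/\omega_{i-1}}\,\varphi_{i-1}$ for $i\ge1$. The $\varphi_i$ therefore form a Fischer-orthonormal basis of $\mathcal P_d$. We call the span of $\varphi_0,\dots,\varphi_J$ a *block of degree $\ell$*. Distinct blocks are orthogonal for all three inner products.

On a block, $e^{\Delta/2}$ has the upper triangular matrix $U$ with

$$U_{ij}=\frac{\sqrt{\omega_j/\omega_i}}{2^{j-i}(j-i)!}\asymp n^{(j-i)/2},\qquad (U^{-1})_{ij}=(-1)^{j-i}U_{ij},\qquad U_{0J}^2=\big(1+O(1/n)\big)\nu_\ell.\tag{8}$$

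Let $\Gamma=\operatorname{diag}(b_{\ell+2i})_{0\le i\le J}$. In the $L^2(\gamma)$-orthonormal basis $e^{-\Delta/2}\varphi_i$, the matrix of $\Sigma$ is $U\Gamma U^\top$.

**Lemma 2.** *We have $\|\Sigma-I\|_*+\|\Sigma^{-1}-I\|_*\le CN/n$. In particular, $\operatorname{tr}\Sigma\le CN$ and $\|\Sigma\|\le CN/n$.*

*Proof.* On blocks of degree $d$, we have $\Sigma=I$. For $\ell<d$, there are $O(n^\ell)$ blocks of degree $\ell$, and on each of them (8) gives $\|\Sigma^{\pm1}\|\le Cn^{J_\ell}$. Finally, $\ell+J_\ell\le d-1$. $\square$

**Lemma 3.** *With overwhelming probability, $\|R_j\|\le C\Lambda^2$ for all $N/4\le j\le N$.*

*Proof.* Let $S=\{z:k(z,z)\le C_0N\}$. Since $\operatorname{tr}\Sigma\le CN$, Markov's inequality and (5) allow us to fix $C_0$ so that $\int_Sf^2\,d\gamma\ge\|f\|_2^2/2$ on $\mathcal P_d$.

Put $j_0=\lceil N/4\rceil$. Consider the quadratic forms $f\mapsto1_S(z_i)f(z_i)^2$ for $i\le j_0$, together with $\lceil\Lambda^2\rceil$ copies of the deterministic form $C_0N\|f\|_k^2$. Each is at most $C_0N\|f\|_k^2$, and hence at most $\Lambda^{-2}$ times the expected sum. By matrix Chernoff, the sum w.o.p. dominates half its expectation. For $f\in V_{j_0}$, this gives

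$$\lceil\Lambda^2\rceil C_0N\|f\|_k^2\ge\frac{j_0}{4}\|f\|_2^2.$$

Thus $\|R_{j_0}\|\le C\Lambda^2$, and monotonicity covers larger $j$. $\square$

## 3 A finite bound for the residual

The first lemma describes the effect of removing one unit of regularization and adding one landmark.

**Lemma 4.** *Let $G\succeq0$ be a fixed nonzero operator on $\mathcal P_d$. Put $h=\operatorname{dg}G-1$ and $T=G\circ G$. Suppose that $\|G\|\le w$, where $w\ge1/N$ and $w+\|h\|_2\le\Lambda^{-2d-1}$. For $z\sim\gamma$, define*

$$\hat G=G(I-G)^{-1},\qquad g=\hat G(\cdot,z),\qquad F=\hat G(z,z),\qquad G'=\hat G-\frac{g\otimes g}{F}.$$

*Write $D=G'-G$ and $T'=G'\circ G'$. Then, almost surely, $\|\operatorname{dg}D\|_2\le Cw$ and $\|T'-T\|\le Cw^2$. Moreover,*

$$\|\mathbb E\operatorname{dg}D-Th\|_2\le Cw(w+\|h\|_2^2),\tag{9}$$

$$\|\mathbb ET'-T-T^2\|\le Cw^2(w+\|h\|_2).\tag{10}$$

*For $B\succeq0$, put $Q=\operatorname{tr}(BG^2)$ and $Q'=\operatorname{tr}(BG'^2)$. There is an event $\Omega$, holding w.o.p., such that*

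$$1_\Omega|\operatorname{tr}(BD)|\le C\Lambda^{2d}Q,\qquad |\mathbb E[1_\Omega\operatorname{tr}(BD)]|\le C(w+\|h\|_2)Q,\tag{11}$$

$$1_\Omega|Q'-Q|\le C\Lambda^{2d}wQ,\qquad \mathbb E[1_\Omega|Q'-Q|]\le CwQ.\tag{12}$$

*Proof.* Note that $\operatorname{tr}G\le2$ and that $F>0$ almost surely. Write $D=A-Y$, where $A=\hat G-G=G\hat G$ and $Y=g\otimes g/F$. Since $\|g\|_2^2=\hat G^2(z,z)\le2wF$, we have

$$\|A\|\le2w^2,\qquad \|A\|_*\le4w,\qquad \|Y\|_*\le2w.$$

The two almost sure bounds follow from (6) and $T'-T=2G\circ D+D\circ D$.

Let $\hat h=\operatorname{dg}\hat G-1$. Then $F=1+\hat h(z)$ and $\|\hat h-h\|_2\le Cw$. The identity $1/F=1-\hat h(z)+\hat h(z)^2/F$ gives

$$\mathbb ED=(A-\hat G^2)+\hat GM_{\hat h}\hat G-\mathbb E[\hat h(z)^2Y].$$

The first term is $-G\hat G^2$, of trace norm $O(w^2)$. The last has trace norm at most $2w\|\hat h\|_2^2$. For the middle term,

$$\hat GM_{\hat h}\hat G-GM_hG=AM_{\hat h}\hat G+GM_{\hat h-h}\hat G+GM_hA,$$

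which has trace norm $O(w^2)$ by (6). Hence

$$\|\mathbb ED-GM_hG\|_*\le Cw(w+\|h\|_2^2).$$

Since $\operatorname{dg}(GM_hG)=Th$, this proves (9). It also gives $\|\mathbb ED\|_*\le Cw(w+\|h\|_2)$, so $2G\circ\mathbb ED$ is within the error allowed in (10).

Next, $D\circ D=Y\circ Y+A\circ(A-2Y)$, and the second summand has norm $O(w^3)$. With $\hat T=\hat G\circ\hat G$, we have exactly $\mathbb E[F^2\,Y\circ Y]=\hat T^2$. As $\|Y\circ Y\|\le Cw^2$,

$$\|\mathbb E[Y\circ Y]-\hat T^2\|\le Cw^2\,\mathbb E|F^2-1|\le Cw^2(w+\|h\|_2).$$

Also $\|T\|+\|\hat T\|\le Cw$ and $\|\hat T-T\|=\|A\circ(\hat G+G)\|\le Cw^2$. Thus $\|\hat T^2-T^2\|\le Cw^3$, and (10) follows.

For the last assertions, consider the nonnegative polynomials

$$q_1=\operatorname{dg}(\hat GB\hat G),\qquad q_2=\operatorname{dg}(\hat G^2B\hat G^2),\qquad q=q_1+w^{-2}q_2.$$

By (6), $\|q\|_2\le CQ$. Take $\Omega=\{F\ge1/2,\ q(z)\le\Lambda^{2d}\|q\|_2\}$. It holds w.o.p., by (5) applied to $\hat h$ and $q$. Now

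$$\operatorname{tr}(BD)=\big(\operatorname{tr}(BA)-q_1(z)\big)+\frac{q_1(z)\hat h(z)}{F}.$$

On $\Omega$ we have $|\hat h(z)/F|\le1$, which gives the first bound in (11). The first summand has mean $-\operatorname{tr}(BG\hat G^2)=O(wQ)$ and $L^2$ norm $O(Q)$. Multiplying it by $1_\Omega$ changes its mean by at most $CQ\,\mathbb P(\Omega^c)^{1/2}\le CwQ$. The second summand contributes at most $2\|q_1\|_2\|\hat h\|_2$. This proves (11).

Finally,

$$Q'=\operatorname{tr}(B\hat G^2)-\frac{2\langle\hat Gg,Bg\rangle}{F}+\frac{\|g\|_2^2\,q_1(z)}{F^2}.$$

Here $\operatorname{tr}(B\hat G^2)=(1+O(w))Q$ and $|\langle\hat Gg,Bg\rangle|\le\sqrt{q_1(z)q_2(z)}\le wq(z)$. Thus $|Q'-Q|\le Cw(Q+q(z))$ on $\Omega$, which proves (12). $\square$

For $1\le m<N$, put

$$t=\frac mr,\qquad R_*=(\Sigma^{-1}+tI)^{-1},\qquad \mu=\min\{n,m,r\},\qquad \eta=\frac{\Lambda^{2d+3}}{\sqrt\mu}.$$

**Theorem 5.** *Suppose $\mu\ge\Lambda^{4d+16}$. For every deterministic $B\succeq0$, with overwhelming probability,*

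$$\big|\operatorname{tr}B(R_m-R_*)\big|\le\eta\,\min\big\{\operatorname{tr}BR_*,\ \operatorname{tr}B(\Sigma-R_*)\big\}.\tag{13}$$

*The probability bound is uniform in $m$ and $B$.*

*Proof.* **Step 1: interpolation.** For $0\le j\le m$, let

$$G_j=R_j\big(rI+(m-j)R_j\big)^{-1}.$$

This is the reproducing kernel of $V_j$ for the squared norm $r\|f\|_k^2+(m-j)\|f\|_2^2$. In particular, $G_0=R_*/r$ and $G_m=R_m/r$. Lowering $m-j$ by one replaces $G_j$ by $G_j(I-G_j)^{-1}$. Imposing $f(z_{j+1})=0$ then subtracts the rank-one term of Lemma 4. So $G_{j+1}$ is the operator $G'$ formed from $G=G_j$ and $z=z_{j+1}$.

Put $h_j=\operatorname{dg}G_j-1$ and $T_j=G_j\circ G_j$. Let $\Pi$ be the orthogonal projector onto the mean-zero functions in $\mathcal P_{2d}$. Define

$$\rho=\lfloor\mu/\Lambda^3\rfloor,\qquad \delta=\rho^{-1/2},\qquad w_j=\frac1{\max\{m-j,\rho\}}.$$

Then $n^{-1/2}\le\delta\le\Lambda^{-2d-6}$, and $w_j$ is nondecreasing with $1/N\le w_j\le\delta^2$. Comparison with integrals gives, for $i\le j\le m$,

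$$\sum_{i\le l<j}w_l\le1+\log\frac{w_j}{w_i}\le C\Lambda,\qquad \sum_{l<j}w_l^2\le2w_j\le2\delta^2.\tag{14}$$

Let $B_0=|\Sigma^{-1}-I|$. Let $\tau$ be the first $j\le m$ at which one of the following conditions fails, with $\tau=\infty$ if there is none:

- (a) $\|G_j\|\le w_j$;
- (b) $\operatorname{tr}(B_0G_j)\le2\operatorname{tr}(B_0G_0)$;
- (c) $\|h_j\|_2\le\Lambda^2\delta$;
- (d) $\|T_j\Pi\|\le\Lambda^4\delta w_j$.

This is a stopping time. For $j<\min\{\tau,m\}$, Lemma 4 applies conditionally on $z_1,\dots,z_j$, with $w=w_j$. All martingales below are stopped at $\tau$. We show that w.o.p. all four conditions hold for every $j\le\min\{\tau,m\}$, which forces $\tau=\infty$.

Condition (a) is automatic when $m-j\ge\rho$. Suppose $m-j<\rho$, and use $\|G_j\|\le\|R_j\|/r$. If $m\le N/2$, Lemma 2 bounds this by $C/n\le1/\rho$. If $m>N/2$, then $j\ge N/4$, and Lemma 3 bounds it w.o.p. by $C\Lambda^2/r\le1/\rho$. So (a) holds w.o.p. for all $j$.

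**Step 2: initial values.** On an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the operators $NG_0-I$ and $B_0G_0$ act by

$$\frac{r(\lambda-1)}{r+m\lambda}\qquad\text{and}\qquad\frac{|1-\lambda|}{r+m\lambda}\le\frac{|1-\lambda|}{N\min\{1,\lambda\}}.$$

Lemma 2 therefore gives

$$\|G_0-I/N\|_*\le C/n,\qquad \operatorname{tr}(B_0G_0)\le C/n.\tag{15}$$

Here $I$ is the identity of $\mathcal P_d$. For $a\in\mathcal P_{2d}$, we have $\langle a,\operatorname{dg}I\rangle=\operatorname{tr}M_a$ and $\langle a,(I\circ I)a\rangle=\operatorname{tr}M_a^2$. In particular $I\circ I\succeq0$, and its norm is at most $CN$. From (7) and $(\operatorname{tr}M_a)^2\le N\operatorname{tr}M_a^2$, we obtain

$$\|\operatorname{dg}I-N\|_2\le\frac{CN}{\sqrt n},\qquad \|(I\circ I)\Pi\|\le\|I\circ I\|^{1/2}\|\Pi(I\circ I)\Pi\|^{1/2}\le\frac{CN}{\sqrt n}.$$

Since $T_0=N^{-2}I\circ I+(G_0-I/N)\circ(G_0+I/N)$, equations (6) and (15) yield

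$$\|h_0\|_2\le C\delta,\qquad \|T_0\Pi\|\le C\delta w_0.\tag{16}$$

**Step 3: the diagonal and the pointwise square.** The reproducing property gives the exact identity

$$\operatorname{tr}\big[(r\Sigma^{-1}+(m-j)I)G_j\big]=\dim V_j=N-j.$$

Equivalently, $(N-j)(\operatorname{tr}G_j-1)=-r\operatorname{tr}[(\Sigma^{-1}-I)G_j]$. For $j<\tau$, condition (b) and (15) thus give $|\int h_j\,d\gamma|\le C/n$. Also, pointwise,

$$0\le T_j1=\operatorname{dg}(G_j^2)\le w_j(1+h_j).$$

Split a function into its mean and its mean-zero part, and use (c) and (d). For $j<\tau$, this gives

$$\|T_jh_j\|_2\le C\Lambda^6\delta^2w_j,\qquad \|T_j\|\le\kappa w_j,\quad\text{where }\kappa=1+2\Lambda^4\delta.\tag{17}$$

By (9) and (17), the conditional mean of $h_{j+1}-h_j$ has norm at most $C\Lambda^6\delta^2w_j$. The increment itself has norm at most $Cw_j$. Azuma's inequality, (14) and (16) show that w.o.p.

$$\|h_j\|_2\le C\delta+C\Lambda^7\delta^2+C\Lambda\delta\le C\Lambda\delta\qquad(j\le\min\{\tau,m\}).$$

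This implies (c).

Put $u_j=\|T_j\Pi\|$. By (10), the conditional mean of $(T_{i+1}-T_i)\Pi$ is $T_i(T_i\Pi)$ plus an error of norm at most $C\Lambda^2\delta w_i^2$. The martingale part up to time $j$ has norm at most $C\Lambda(\sum_{i<j}w_i^4)^{1/2}\le C\Lambda\delta w_j$ w.o.p. Hence, for $j\le\min\{\tau,m\}$,

$$u_j\le C\Lambda^2\delta w_j+\kappa\sum_{i<j}w_iu_i.$$

Since $(\kappa-1)\Lambda\le1$, equation (14) gives $\exp(\kappa\sum_{i<l<j}w_l)\le Cw_j/w_i$. The discrete Gronwall inequality now yields

$$u_j\le C\Lambda^2\delta\Big(w_j+\sum_{i<j}w_i^2\,\frac{w_j}{w_i}\Big)\le C\Lambda^3\delta w_j.$$

This implies (d).

**Step 4: the first bound in (13).** Fix $B\succeq0$. The case $B=0$ is trivial, so assume $B\ne0$. Put

$$X_j=\operatorname{tr}(BG_j),\qquad Q_j=\operatorname{tr}(BG_j^2)\le w_jX_j.$$

Let $\Omega_j$ be the event of Lemma 4 at step $j$. With overwhelming probability, it occurs for all $j<\min\{\tau,m\}$. With the convention $0/0=0$, set

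$$\xi_j=1_{\{j<\tau\}}1_{\Omega_j}\frac{X_{j+1}-X_j}{X_j}.$$

By (11), $|\xi_j|\le C\Lambda^{2d}w_j\le1/2$, and the conditional mean of $\xi_j$ is $O(\Lambda^2\delta w_j)$. By Azuma's inequality and (14), all partial sums of the $\xi_j$ are w.o.p. $O(\Lambda^{2d+1}\delta)$. Also $\sum\xi_j^2\le C\Lambda^{4d}\delta^2\le C\Lambda^{2d}\delta$. Taking logarithms in $X_j/X_0=\prod_{i<j}(1+\xi_i)$, we find that w.o.p.

$$|X_j/X_0-1|\le C\Lambda^{2d+1}\delta\qquad(j\le\min\{\tau,m\}).\tag{18}$$

For $B=B_0$, this implies (b), which is trivial if $B_0=0$. Thus $\tau=\infty$ w.o.p. Since $C\Lambda^{2d+1}\delta\le\eta$, the case $j=m$ of (18) is the first bound in (13).

**Step 5: the second bound in (13).** Put $X_j'=\operatorname{tr}B(\Sigma/r-G_j)$. Its increments are the negatives of those of $X_j$. The definition of $G_j$ gives

$$\Sigma/r-G_j\succeq R_j/r-G_j\succeq(m-j)G_j^2.$$

Hence $Q_j\le w_jX_j'$ for $j\le j_1:=m-\rho$. The argument of Step 4 therefore applies to $X_j'$ up to time $j_1$. It gives, w.o.p.,

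$$|X_{j_1}'-X_0'|\le C\Lambda^{2d+1}\delta X_0',\qquad Q_{j_1}\le2X_0'/\rho.$$

In the remaining $\rho$ steps, $w_j=1/\rho$. By (12), the relative increments of $Q_j$, stopped and restricted to $\Omega_j$, are bounded by $C\Lambda^{2d}/\rho$ and have conditional means $O(1/\rho)$. Their partial sums are w.o.p. at most $C+C\Lambda^{2d+1}\delta$. Thus there is a constant $C_1$ such that, w.o.p., $Q_j\le C_1X_0'/\rho$ for $j_1\le j\le m$.

Apply Azuma's inequality once more, to the variables

$$1_{\{j<\tau,\ Q_j\le C_1X_0'/\rho\}}1_{\Omega_j}(X_{j+1}'-X_j'),\qquad j_1\le j<m.$$

By (11), they are bounded by $C\Lambda^{2d}X_0'/\rho$ and have conditional means $O(\Lambda^2\delta X_0'/\rho)$. Hence $|X_m'-X_{j_1}'|\le C\Lambda^{2d+1}\delta X_0'$ w.o.p. Adding the two estimates and multiplying by $r$ proves the second bound. $\square$

## 4 The aspect-ratio limit and the threshold

It remains to evaluate $R_*$ at bounded queries. Define

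$$p_\ell(x)=\sum_{i=0}^{J_\ell}\frac{b_{\ell+2i}|x|^{2i}}{2^i\,i!},\qquad S_t(x,y)=\sum_{\ell=0}^d\frac{p_\ell(x)p_\ell(y)}{1+t\,b_{\ell+2J_\ell}\nu_\ell}\,\frac{(x^\top y)^\ell}{\ell!}.$$

**Lemma 6.** *Uniformly for $1\le m<N$ and $|x|,|y|\le L$,*

$$R_*(x,y)=\sum_{\ell=0}^d(1-\theta_\ell)a_\ell\big[(x^\top y)^\ell+O(n^{-1/2})\big],\tag{19}$$

$$k(x,y)-R_*(x,y)=t\big[S_t(x,y)+O(n^{-1/2})\big].\tag{20}$$

*Proof.* Let $\Phi_\ell(x,y)=\sum\varphi(x)\varphi(y)$, summed over the harmonic basis of degree $\ell$. Expand the Fischer reproducing kernel $(x^\top y)^\ell/\ell!$ in the basis $(\varphi_i)$. It equals $\Phi_\ell$ plus the terms $|x|^{2i}|y|^{2i}\Phi_{\ell-2i}$, $i\ge1$, with coefficients $O(n^{-i})$. By induction on $\ell$,

$$\Phi_\ell(x,y)=(x^\top y)^\ell/\ell!+O(1/n).\tag{21}$$

Fix a block of degree $\ell$. Put $\mathbf e=(1,0,\dots,0)^\top$ and $v(x)=(|x|^{2i}/\sqrt{\omega_i})_{0\le i\le J}$. The kernel $R_*$ is reproducing for the squared norm $\|f\|_k^2+t\|f\|_2^2$, whose Gram matrix on the block is $W=\Gamma^{-1}+tU^\top U$. The block therefore contributes $\varphi(x)\varphi(y)\,v(x)^\top W^{-1}v(y)$ to $R_*(x,y)$.

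Put $s=1/b_\ell+t/\nu_\ell$. We claim that

$$\frac1{\mathbf e^\top W^{-1}\mathbf e}=\min_{u_0=1}u^\top Wu=\big(1+O(1/n)\big)s.$$

If $u_0=1$, then $u^\top\Gamma^{-1}u\ge1/b_\ell$. Moreover, Cauchy–Schwarz and (8) give

$$1\le|Uu|^2\sum_jU_{0j}^2=\big(1+O(1/n)\big)\nu_\ell|Uu|^2.$$

This proves the lower bound. For the upper bound, take $u$ proportional to the last column of $U^{-1}$. Then $|u_i|=U_{iJ}/U_{0J}=O(n^{-i/2})$ and $|Uu|^2=U_{0J}^{-2}$, as required.

The vector $v'=v(x)-\mathbf e$ has norm $O(n^{-1/2})$, and $\|U^{-1}\|^2\le C\nu_\ell$. Hence

$$v'^\top W^{-1}v'\le\min\big\{v'^\top\Gamma v',\ t^{-1}|U^{-\top}v'|^2\big\}\le\frac Cn\min\{1,\nu_\ell/t\}\le\frac C{ns}.$$

By Cauchy–Schwarz, $v(x)^\top W^{-1}v(y)=(1+O(n^{-1/2}))/s$. Since $1/(\ell!\,s)=(1-\theta_\ell)a_\ell$, summing over the blocks and using (21) proves (19).

For (20), use $\Sigma-R_*=t\Sigma(I+t\Sigma)^{-1}\Sigma$. It gives

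$$k(x,y)-R_*(x,y)=t\big\langle k(\cdot,x),(I+t\Sigma)^{-1}k(\cdot,y)\big\rangle.$$

In the $L^2(\gamma)$-orthonormal basis of a block, $k(\cdot,x)$ has coordinates $\varphi(x)U\Gamma v(x)$. Put $\lambda=b_{\ell+2J}\nu_\ell$. By (8),

$$U\Gamma v(x)=p_\ell(x)\mathbf e+O(n^{-1/2}),\qquad U\Gamma U^\top\mathbf e=\lambda\big(\mathbf e+O(n^{-1/2})\big).$$

On this block, therefore,

$$(I+t\Sigma)^{-1}\mathbf e-\frac{\mathbf e}{1+t\lambda}=(I+t\Sigma)^{-1}\frac{t(\lambda I-\Sigma)\mathbf e}{1+t\lambda}=O(n^{-1/2}),$$

uniformly in $t$. Summing over the blocks with (21) proves (20). $\square$

We now drop the normalization $d!\,a_d=1$. Call a nonempty deterministic set $\mathcal X\subset\mathbb R^n$ an *$L$-query set* if it lies in the ball $\{|x|\le L\}$ and contains an $n^{-d-1}$-net of itself with at most $n^L$ points. The circle $\mathcal C_n$ is one, with $L=d+2$. For suitable fixed $L$, so are uniformly bounded sets of polynomial cardinality and uniformly bounded subsets of subspaces of fixed dimension.

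**Theorem 7.** *Fix a kernel (2) and $L\ge1$, and let $\mathcal X$ be an $L$-query set. With probability at least $1-Ce^{-c(\log n)^2}$, simultaneously for all $1\le m\le N$,*

$$\sup_{x,y\in\mathcal X}\Big|\tilde k_m(x,y)-\sum_{\ell=0}^d\theta_\ell a_\ell(x^\top y)^\ell\Big|\le\frac{C(\log n)^{2d+3}}{\sqrt n}.\tag{22}$$

*On the same event, whenever $\min\{n,m,N-m\}\ge(\log n)^{4d+16}$, the following hold uniformly for $x,y\in\mathcal X$:*

$$k(x,y)-\tilde k_m(x,y)=\sum_{\ell=0}^d(1-\theta_\ell)a_\ell(x^\top y)^\ell+O\big(\eta(1-\theta_0)\big),\tag{23}$$

$$\tilde k_m(x,y)=d!\,a_d\,t\big[S_t(x,y)+O(\eta)\big].\tag{24}$$

*Proof.* By scaling, we may again assume $d!\,a_d=1$. First let $x,y$ belong to the net, and let $\mu\ge\Lambda^{4d+16}$. Put $\psi_x=I(\cdot,x)$, so that $A(x,y)=\langle\psi_x,A\psi_y\rangle$ for every operator $A$ on $\mathcal P_d$. Apply Theorem 5 to $B=(\psi_x\pm\psi_y)\otimes(\psi_x\pm\psi_y)$, and take a union bound over the net and over $m$. Polarization gives

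$$|R_m(x,y)-R_*(x,y)|\le\frac\eta2\big(A(x,x)+A(y,y)\big)\qquad\text{for }A=R_*\text{ and }A=\Sigma-R_*.$$

We have $1-\theta_\ell\le C(1-\theta_0)$, because $\nu_\ell\le C\nu_0$. Also $S_t$ is bounded on the ball, uniformly in $t$. Lemma 6 therefore yields

$$|R_m(x,y)-R_*(x,y)|\le C\eta\min\{1-\theta_0,\,t\}.\tag{25}$$

Since $\eta\ge n^{-1/2}$, this proves (23) and (24) on the net.

We claim that $\min\{1-\theta_0,t\}\le C\mu/n$. This is clear if $\mu=n$. If $\mu=m$, then $r\ge N/2$ and $t\le2m/n$. If $\mu=r$, then $m\ge N/2$ and $1-\theta_0\le C\nu_0r/N\le Cr/n$. Thus the right side of (25) is at most $C\Lambda^{2d+3}n^{-1/2}$. Together with (19), this proves (22) on the net for $m_0\le m\le N-m_0$, where $m_0=\lceil\sqrt n\rceil$.

For $m\le m_0$, every $\theta_\ell$ is $O(n^{-1/2})$, and $0\preceq\tilde k_m\preceq\tilde k_{m_0}$. For $m\ge N-m_0$, every $1-\theta_\ell$ is $O(n^{-1/2})$, and $0\preceq R_m\preceq R_{N-m_0}$. The estimates at $m_0$ and $N-m_0$, together with Cauchy–Schwarz for positive kernels, give (22) in these two ranges.

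Finally, $\|k(\cdot,x)-k(\cdot,x')\|_k\le C|x-x'|$ on the ball of radius $L$. Since $\tilde k_m$ and $R_m$ come from orthogonal projections, they are $C$-Lipschitz there in each variable. The polynomials in (22) and (23), and $S_t$, are also $C$-Lipschitz. Passing from the net to $\mathcal X$ is therefore within the stated errors, because $n^{-d-1}\le C\eta/N$ and $\min\{1-\theta_0,t\}\ge c/N$ for $1\le m<N$. $\square$

In the corollaries, $n\to\infty$, $1\le m=m_n\le N$, and $\mathcal X_n$ is any sequence of $L$-query sets with $L$ fixed. Limits of kernels are uniform on $\mathcal X_n\times\mathcal X_n$, in probability.

**Corollary 8.** *Let $k(x,y)=(1+x^\top y)^d$. If $m/N\to\alpha\in[0,1)$, then*

$$\tilde k_m(x,y)\to\alpha\big[(x^\top y)^d+d(x^\top y)^{d-1}\big].\tag{26}$$

*If $(N-m)/n^{d-j}\to s\in(0,\infty)$ for an integer $1\le j\le d/2$, then*

$$\tilde k_m(x,y)\to\sum_{\ell>d-2j}\binom d\ell(x^\top y)^\ell+\frac{\binom d{2j}(x^\top y)^{d-2j}}{1+d!\,(2j-1)!!\,s}+\frac{\binom d{2j+1}(x^\top y)^{d-2j-1}}{1+d!\,(2j+1)!!\,s},\tag{27}$$

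*where the last term is absent if $2j=d$.*

*Proof.* Here $b_\ell=1/(d-\ell)!$, so $\theta_d=\theta_{d-1}=m/N$. If $\alpha<1$, every other weight is $O(1/n)$. In the second regime, $m\sim n^d/d!$, and

$$\frac1{\theta_\ell}-1=\frac{\nu_\ell r}{b_\ell m}\sim\frac{d!\,(d-\ell)!}{2^{J_\ell}J_\ell!}\,s\,n^{J_\ell-j}.$$

Both claims follow from (22). $\square$

**Corollary 9.** *For every kernel (2),*

$$\sup_{x,y\in\mathcal X_n}|k(x,y)-\tilde k_m(x,y)|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad N-m=o\big(n^{\lceil d/2\rceil}\big).$$

*Proof.* By (22), the supremum lies w.o.p. between $a_0(1-\theta_0)-o(1)$ and $C(1-\theta_0)+o(1)$. For the lower bound, take $x=y$. Finally, $\theta_0\to1$ if and only if $n^{\lfloor d/2\rfloor}r/m\to0$, which is equivalent to $r=o(n^{\lceil d/2\rceil})$. $\square$

*Remark 10.* The power $n^{-1/2}$ in (22) cannot be improved in general. For $k=1+x^\top y$, the value $\tilde k_m(0,0)$ has the law of $m/(m+\chi_r^2)$ by [2, Lemma 1]. This fluctuates at scale $n^{-1/2}$ when $m\sim N/2$.

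Some restriction on the query set is also necessary. For the same kernel and $m=1$, the sample-dependent unit query $x=z_1/|z_1|$ has $\tilde k_1(x,x)\to1$, although both weights tend to zero.

## 5 Two controls and the remaining questions

Corollary 9 concerns the unscaled estimator with ambient landmarks. The following examples show that both qualifications matter.

**Proposition 11.** *(i) For every kernel (2), any $2d+1$ distinct landmarks on $\mathcal C_n$ reconstruct $k$ exactly on $\mathcal C_n\times\mathcal C_n$.*

*(ii) Let $k(x,y)=(1+x^\top y)^2$, and use standard Gaussian landmarks with $m/n\to s\in(0,\infty)$. Then, uniformly on $\mathcal C_n\times\mathcal C_n$ in probability,*

$$\frac Nm\tilde k_m(x,y)\to(x^\top y)^2+2x^\top y+\frac2{1+s}.$$

*This limit equals $k$ exactly when $s=1$.*

*Proof.* (i) The restrictions of $\mathcal P_d$ to the circle are the trigonometric polynomials of degree at most $d$. Evaluation at $2d+1$ distinct points is an isomorphism from that space to $\mathbb R^{2d+1}$. The Gram matrix is therefore invertible, and every polynomial in $\mathcal P_d$ vanishing at the landmarks vanishes on the circle. So the residual kernel vanishes there.

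(ii) Here $(b_0,b_1,b_2)=(1/2,1,1)$, so $p_0=p_1=p_2=1$ on the circle. Also $t\sim m/N\to0$ and $t\nu_0\to s$. Substitute these values in (24). $\square$

Part (i) is a case of the known feature-span criterion [3, Theorem 3.4], as is its degree-one version in [2]. Part (ii) shows that, for the quadratic kernel on the circle, about $n$ ambient landmarks suffice after a scalar rescaling. The unscaled estimator needs all but $o(n)$ of the full count $\binom{n+2}{2}$.

Our constants depend on $d$, so the results do not cover degrees that grow with $n$. When $m$ or $N-m$ is below $(\log n)^{4d+16}$, we prove the additive bound (22) but not the relative bounds (23) and (24). Non-Gaussian landmarks, landmark variances that depend on $n$, and the Gaussian-kernel question of [1] are not addressed.
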